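# On Batched Regret with Multiple Best Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

When an unknown number $m$ of $n$ bandit arms are optimal, no algorithm has regret $\widetilde O(\sqrt{Tn/m})$ for all $m$ at once. Zhu and Nowak showed that this obstacle disappears if the learner is given the optimal mean $\mu_\star$ in place of $m$. We ask how much interaction this substitution takes. For every number $B$ of batches, we determine exactly which regret exponents, as functions of $n/m$, are achievable with and without $\mu_\star$. With two batches, $\mu_\star$ improves no exponent, and with no fixed number $B\ge2$ of batches is it as useful as $m$. Given $\mu_\star$, the best bound of the form $\widetilde O(\sqrt{n/m}\,T^\beta)$ has
$$\beta=\Big(2-\prod_{b=1}^{B-1}\frac{3\cdot 2^{b-2}-1}{2^b-1}\Big)^{-1}=\frac23,\ \frac35,\ \frac{21}{37},\ \frac{63}{115},\ \dots\qquad (B=2,3,4,5,\dots).$$
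Consequently, near-minimax regret takes $(1+o(1))\log_{4/3}\log T$ batches given $\mu_\star$, against $(1+o(1))\log_2\log T$ given the hardness level. We also show that data-dependent batch lengths achieve rates that predetermined lengths cannot.

## 1 Introduction

In many applications of multi-armed bandits there are too many actions to try, but many of them are equally good. Suppose that $m$ of $n$ arms are optimal. A learner who knows $m$ can restrict attention to about $n/m$ random arms and incur regret $\widetilde O(\sqrt{Tn/m})$. Zhu and Nowak [1] proved that a learner who does not know $m$ must lose a polynomial factor on some problems. They also proved that the optimal mean $\mu_\star$ removes this loss. For a fully sequential learner, then, $\mu_\star$ and $m$ are interchangeable.

The two numbers are used in different ways, however. Knowing $m$ tells the learner at the outset how widely to search. Knowing $\mu_\star$ only tells it, after looking at data, that its search has been too narrow. The algorithm `Parallel` of [1] makes this check about $\sqrt T$ times, and its subroutines react to every reward. In a screening campaign or a recommender that is updated periodically, only a few rounds of feedback may be available. Our goal is to find out how much of the value of $\mu_\star$ survives in this case.

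### 1.1 Contributions and paper organization

Section 2 defines the batched problem and assigns to every candidate regret bound a number that we call its *reach*. Section 3 gives an algorithm that uses $\mu_\star$ and attains, up to logarithms, every bound whose reach is at least $T$. Section 4 proves the converse. This characterizes all achievable rate functions, and it separates data-dependent from predetermined batch lengths. Section 5 finds the Pareto frontier for every $B$ when $\mu_\star$ is unknown. Section 6 compares the kinds of information, and Section 7 concludes. All proofs are in the Appendix.

The following table gives the smallest $\beta$ for which regret $\widetilde O(\sqrt{n/m}\,T^\beta)$ is possible at all hardness levels.

| The learner is given | $B=2$ | $B=3$ | $B=4$ | $B=5$ | large $B$ |
|---|---|---|---|---|---|
| the hardness level | $2/3$ | $4/7$ | $8/15$ | $16/31$ | $1/2+\Theta(2^{-B})$ |
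| only $\mu_\star$ | $2/3$ | $3/5$ | $21/37$ | $63/115$ | $1/2+\Theta((3/4)^B)$ |
| neither | $2/3$ | $2/3$ | $2/3$ | $2/3$ | $2/3$ |

The first row is the classical sequence of batched exponents [7, 8]. To our knowledge, the second row is new.

### 1.2 Related work

**Multiple best arms.** We use the model and the rate functions of [1]. That paper builds on work on continuum-armed bandits by Locatelli and Carpentier [2], who use the optimal value to adapt, and by Hadiji [3], who finds Pareto optimal rates. De Heide et al. [4] prove gap-dependent bounds. For known $m$, Ji et al. determine the minimax regret for all $m$, first up to logarithms [5] and then up to constants [6]. The regret bounds in these papers are for fully sequential learners. As $B$ grows, our results recover both the Pareto rates and the known-$\mu_\star$ rate of [1].

**Batched bandits.** Perchet et al. [7] and Gao et al. [8] obtain the exponent $1/(2-2^{1-B})$ for a fixed number of arms, and [8] shows that data-dependent batch lengths do not improve it. The square-root recursion in our algorithms comes from these papers. The work closest in spirit to ours is by Jiang and Ma [9]. They show that adapting to the margin parameter of a nonparametric contextual bandit, which is free for a sequential learner, has a polynomial price under batching. Their price is the value of a convex program over predetermined grids. Our problem differs in that the learner must also decide how many arms to examine, and here predetermined grids do not attain all achievable rates.

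**Known optimal mean and unequal exploration.** Knowledge of $\mu_\star$ permits bounded regret with finitely many arms [10], and it underlies target-based rules for infinitely many arms [11]. Exploring a few arms deeply and many arms lightly is a familiar device [1, 3, 12, 13]. Instances with gaps at many scales have been used in lower bounds for best-arm identification with limited interaction [14]. Our lower bound combines such instances with an induction along a chain of hardness levels, one for each batch.

## 2 Problem statement and notation

An instance has $n$ arms with means $\mu_i\in[0,1]$, of which $m$ attain the maximum $\mu_\star$. Each pull of arm $i$ returns an independent reward $X$ with $\mathbb E e^{u(X-\mu_i)}\le e^{u^2/8}$ for all $u\in\mathbb R$. The *gap* of arm $i$ is $\mu_\star-\mu_i$. If $I_t$ is the arm pulled in round $t$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T(\mu_\star-\mu_{I_t}).$$
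For $K\in[1,T]$, let $\mathcal C(K)$ be the class of instances with $n/m\le 2K$. Then $\mathcal C(T^\alpha)$ is the class $\mathcal H_T(\alpha)$ of hardness level at most $\alpha$ in [1].

A *$B$-batch algorithm* submits $B$ lists of pulls, possibly empty, of total length $T$. Each list, including its length, is a function of a random seed and the rewards of the earlier lists. The algorithm has a *static grid* if the lengths depend only on $T$, $n$ and its side information.

Following [1, 3], an algorithm *achieves* a non-decreasing *rate function* $\theta:[0,1]\to[0,1]$ if
$$\sup_{\mathcal C(T^\alpha)}R_T=O(T^{\theta(\alpha)+\epsilon})\quad\text{for every }\alpha\in[0,1]\text{ and }\epsilon>0 .$$
An achievable rate function is *Pareto optimal* if no other achievable one lies below it everywhere.

In statements about rate functions, $B$ is fixed. The other statements hold for all $T\ge128$ and $2\le B\le L$, where $L=\lceil\log_2T\rceil$. We write $\gamma=1-2^{1-B}$ and $x_+=\max\{x,0\}$. The constant $c\in(0,1]$ is universal.

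**Precision.** Suppose an arm is known to have gap $O(1/f)$. A regret allowance $w$ pays for about $wf$ more pulls, which estimate its mean to within about $1/\sqrt{wf}$. If a budget $q_b$ is shared among $x$ arms in batch $b$, this suggests defining
$$f_0(x)=1,\qquad f_b(x)=\sqrt{f_{b-1}(x)\max\{1,q_b/x\}}=\prod_{j=1}^b\max\{1,q_j/x\}^{2^{j-b-1}}.\tag{1}$$
For any positive budgets, $f_b$ is non-increasing in $x$ and is at least $1$.

**Definition 1.** A *budget function* is a non-decreasing map $Q:[1,T]\to[1,\infty)$. A *chain* is a sequence $1=K_0\le K_1\le\dots\le K_{B-1}\le T$. Given a chain, define $f_b$ by (1) with $q_b=Q(K_{b-1})$. The *reach* of $Q$ is
$$\mathcal T_B(Q)=\inf_{\text{chains}}\ Q(K_{B-1})\max_{0\le b<B}f_b(K_b).$$

One should think of $Q(K)$ as the regret promised on $\mathcal C(K)$, and of $K_b$ as the lowest hardness that is still plausible after batch $b$.

## 3 A batched adaptive algorithm

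In this section the learner knows $\mu_\star$. To *test* an arm at precision $f\ge1$ means to pull it $\lceil Lf^2\rceil$ times and compute the mean $\widehat\mu$ of these new rewards.

Algorithm 1 arranges randomly drawn arms in ranks and gives rank $x$ an allowance $q_b/x$ in batch $b$. When all arms of low rank have been rejected, the instance is known to be hard, and the algorithm may spend more.

> **Algorithm 1: `Ladder`**
>
> **Input:** $T$, $B$, $\mu_\star$ and a budget function $Q$.
>
> 1. For each *rank* $x\in\{1,\dots,T\}$, draw $4L$ arms uniformly with replacement. Each draw is a separate *copy*, initially live. Set $K_0=s_0=1$, and let the *incumbent* be a copy of rank $1$.
> 2. For $b=1,\dots,B-1$:
>    - (a) Set $q_b=Q(K_{b-1})$ and define $f_b$ by (1).
>    - (b) In one batch, test every live copy of every rank $x\le q_b$ at precision $f_b(x)$. Delete it if $\widehat\mu<\mu_\star-1/f_b(x)$.
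>    - (c) Let $K_b$ be the smallest rank of a live copy, and set $s_b=\max\{s_{b-1},f_b(K_b)\}$. If $s_b>s_{b-1}$, make a live copy of rank $K_b$ the incumbent.
> 3. Play the incumbent in all remaining rounds.

All our algorithms stop as soon as $T$ pulls have been made. In particular, some copy is always live. An incumbent that is deleted remains the incumbent until step (c) replaces it.

### 3.1 Analysis and discussion

On an instance in $\mathcal C(K)$, with high probability a best arm has rank at most $K$ and is never deleted. Hence no budget exceeds $Q(K)$. The ranks $K_b$ form a chain, so the reach bounds the gap of the final incumbent.

**Theorem 1.** *For every budget function $Q$ and every $K\in[1,T]$, `Ladder` satisfies*
$$\sup_{\mathcal C(K)}R_T\le\Big(16BL^3+\frac{2T}{\mathcal T_B(Q)}\Big)Q(K).$$

For bounds proportional to $\sqrt K$, we can give the answer explicitly and use a static grid. Define
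$$\pi_1=1,\qquad \pi_{b+1}=\frac{3\cdot2^{b-2}-1}{2^b-1}\,\pi_b,\qquad \beta_B=\frac1{2-\pi_B}.$$
Let $A=T^{\beta_B}$ and $t_b=A^{2-\pi_b}$, so that $t_B=T$. The algorithm `StaticLadder` differs from `Ladder` in two ways:

- Step (a) uses $q_b=t_b/s_{b-1}$.
- Each batch $b<B$ is padded with pulls of the incumbent to length $\lceil8L^3t_b\rceil$.

The proof shows that the tests always fit in this length.

**Theorem 2.** *`StaticLadder` has a static grid and satisfies, for every $K\in[1,T]$,*
$$\sup_{\mathcal C(K)}R_T\le34BL^3\sqrt K\,T^{\beta_B}.$$

**Remark 1.** The classical grid obeys $t_{b+1}=A\sqrt{t_b}$. Ours obeys $t_{b+1}=A\sqrt{\bar t_b}$, where $\bar t_b$ is the geometric mean of $t_1,\dots,t_b$ with weights $1,2,\dots,2^{b-1}$. Earlier batches enter because arms of high rank were explored under the earlier budgets. About half of the weight lies on the latest batch, so each batch shrinks the excess exponent by a factor close to $\frac12+\frac12\cdot\frac12=\frac34$. The next section shows that this delay is unavoidable.

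## 4 Lower bound and achievable rates

### 4.1 Lower bound

Call an instance *Gaussian* if every arm $i$ has reward law $\mathcal N(\mu_i,1/4)$.

**Theorem 3.** *Fix $n\ge T^2$ and a budget function $Q$. Suppose that, for every $K\in[1,T]$, a given $B$-batch algorithm has regret at most $Q(K)$ on all $n$-armed Gaussian instances in $\mathcal C(K)$ with $\mu_\star=1$. Then*
$$\mathcal T_B(Q)\ge cT/L^7 .$$

The algorithm may know $\mu_\star$ and choose its batch lengths from data.

In the proof, a quarter of the arms are decoys whose gaps are spread over all dyadic scales. An arm with $N$ observations then still has posterior expected gap about $N^{-1/2}$ or more. This limits the gain in precision per batch to that in (1). We then show by induction that, after $b$ batches, the algorithm cannot distinguish hardness $K_b$ from an environment in which no arm has mean $1$. It must therefore keep its promise $Q(K_b)$ in batch $b+1$, even if the true instance is much harder.

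### 4.2 Achievable rates

Theorems 1 and 3 together give our main result.

**Theorem 4.** *A rate function $\theta$ is achieved by a $B$-batch algorithm that knows $\mu_\star$ if and only if*
$$\theta(\alpha_{B-1})+\max_{1\le b<B}\ \sum_{j=0}^{b-1}2^{j-b}\big(\theta(\alpha_j)-\alpha_b\big)_+\ \ge\ 1\tag{2}$$
*for all $0=\alpha_0\le\alpha_1\le\dots\le\alpha_{B-1}\le1$.*

One particular chain shows that Theorem 2 is tight.

**Corollary 1.** *Suppose a $B$-batch algorithm that knows $\mu_\star$ has regret at most $A\sqrt K$ on $\mathcal C(K)$ for all $K\in[1,T]$, where $A\ge1$. Then $A\ge cL^{-7}T^{\beta_B}$. Moreover, for $\beta\in[0,1]$, the rate function $\min\{1,\beta+\alpha/2\}$ is achievable given $\mu_\star$ if and only if $\beta\ge\beta_B$.*

A static grid suffices for these rate functions, but not for all.

**Proposition 1.** *Let $B=3$ and let $\mu_\star$ be known. Some achievable rate function has $\theta(0)=4/7$ and $\theta(13/14)=48/49$. Every rate function that has $\theta(0)=4/7$ and is achieved with a static grid satisfies $\theta(\alpha)=1$ for all $\alpha>6/7$.*

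## 5 Learning without extra information

To measure what $\mu_\star$ contributes, we now solve the batched problem without it.

### 5.1 Algorithm

The algorithm uses the same budget $A\in[T^{1/(1+\gamma)},T]$ in every batch, and it compares arms with each other. Put $x_0=A(A/T)^{1/\gamma}$, which lies in $[1,A]$, and define
$$\phi_b(x)=\max\Big\{1,\frac{A}{\max\{x,x_0\}}\Big\}^{1-2^{-b}} .$$
Truncating at $x_0$ keeps low ranks from being pulled too often before a better arm of higher rank has been recognized.

> **Algorithm 2: `BlindLadder`**
>
> **Input:** $T$, $B$ and $A$.
>
> 1. Draw ranked copies as in Algorithm 1.
> 2. For $b=1,\dots,B-1$, test every live copy of every rank $x\le A$ at precision $\phi_b(x)$, and give it the interval $\widehat\mu\pm1/\phi_b(x)$. Delete it if its upper endpoint is below the largest lower endpoint of this batch.
> 3. In all remaining rounds, play the copy with the largest lower endpoint in batch $B-1$.

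### 5.2 Analysis

**Theorem 5.** *Let $K\in[1,T]$.*

*(a) `BlindLadder` satisfies*
$$\sup_{\mathcal C(K)}R_T\le32BL^3\max\big\{A,\ T\min\{1,K/A\}^\gamma\big\}.$$

*(b) Suppose a $B$-batch algorithm without side information has regret at most $A$ on $\mathcal C(1)$ and at most $R$ on $\mathcal C(K)$, where $1\le A\le R$. Then $R\ge cL^{-7}\,T\min\{1,K/A\}^\gamma$.*

*(c) Without side information, the Pareto optimal rate functions are exactly*
$$\theta_{\beta,B}(\alpha)=\max\{\beta,\ 1-\gamma(\beta-\alpha)_+\},\qquad \frac1{1+\gamma}\le\beta<1 ,$$
*and every achievable rate function lies above one of them.*

As $B\to\infty$, these functions converge to the rates $\min\{\max\{\beta,1+\alpha-\beta\},1\}$ of `MOSS++` in [1].

## 6 Comparing the two kinds of information

A learner *knows the hardness level* if it is told a value $K$ such that the instance lies in $\mathcal C(K)$.

**Corollary 2.**

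*(a) If the hardness level is known, the minimax exponent on $\mathcal C(T^\alpha)$ is $\theta_B^\star(\alpha)=\frac{1+\gamma\alpha}{1+\gamma}$, whether or not $\mu_\star$ is known.*

*(b) For $B=2$, the same rate functions are achievable with and without $\mu_\star$.*

*(c) For no fixed $B\ge2$ does an algorithm that knows only $\mu_\star$ achieve $\theta_B^\star$.*

*(d) Fix $p\ge5$. As $T\to\infty$, the smallest number of batches that permits regret $L^p\sqrt{KT}$ on $\mathcal C(K)$ for all $K\in[1,T]$ is*
$$\log_2\frac{\log T}{\log\log T}+O_p(1)\quad\text{given the hardness level},\qquad \log_{4/3}\frac{\log T}{\log\log T}+O_p(1)\quad\text{given only }\mu_\star .$$

Thus replacing $m$ by $\mu_\star$ multiplies the required number of batches by $\log2/\log(4/3)\approx2.41$, asymptotically.

The first two rows of the table follow from Corollaries 2(a) and 1. The third follows from Theorem 5(c), because $\max_\alpha\{\theta_{\beta,B}(\alpha)-\alpha/2\}=\max\{\beta,1-\beta/2\}$, which is smallest at $\beta=2/3$.

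## 7 Conclusion

The optimal mean can replace the number of best arms, but only through repeated feedback. We determined the achievable rate functions for every number of batches, and found that the excess exponent decays like $(3/4)^B$ given $\mu_\star$ and like $2^{-B}$ given the hardness level. We have not optimized the logarithmic factors or the requirement $n\ge T^2$ in the lower bound. In view of Proposition 1, it would also be interesting to characterize all rates achievable with a static grid.

## A Omitted proofs for Section 3

Fix an instance in $\mathcal C(K)$. The *good event* is the event that both of the following hold:

- Some copy of rank at most $K$ is a best arm.
- Every completed test, at precision $f$ say, has error at most $1/f$.

Since $\lfloor K\rfloor\ge K/2$, the first condition fails with probability at most $\exp(-4L\lfloor K\rfloor/(2K))\le e^{-L}\le1/T$. Conditionally on the past, a test errs with probability at most $2e^{-2L}\le2/T^2$, and there are at most $T$ tests. So the complement of the good event contributes at most $3$ to the regret. This applies to all three algorithms.

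We will also use the bound $\sum_{x\le T}1/x\le1+\ln T\le L$.

### A.1 Proof of Theorem 1

**Lemma 1.** *Run `Ladder` with any rule for choosing positive budgets $q_b$. The tests of batch $b$ always use at most $8L^3s_{b-1}q_b$ pulls. On the good event:*

1. *$K_b\le K$ for every $b$;*
2. *the incumbent after batch $b$ has gap at most $2/s_b$;*
3. *the tests of batch $b$ incur regret at most $16L^3q_b$.*

*Proof.* By (1), the number of test pulls in batch $b$ at a rank $x\le q_b$ is at most
$$4L\cdot2Lf_b(x)^2=8L^2f_{b-1}(x)\,q_b/x.\tag{3}$$
Ranks with live copies satisfy $x\ge K_{b-1}$, so $f_{b-1}(x)\le s_{b-1}$. Summing over $x$ gives the first claim.

On the good event, a best copy is never deleted. This gives claim 1.

Next, every copy of rank $x$ that is live after batch $b$ has gap at most $2/f_b(x)$. For $b=0$ this is trivial. If $x\le q_b$, it holds because the copy passed its test. If $x>q_b$, it holds by induction, because $f_b(x)=\sqrt{f_{b-1}(x)}\le f_{b-1}(x)$.

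Claim 2 follows from this bound. Claim 3 follows on multiplying (3) by $2/f_{b-1}(x)$ and summing over $x$. ∎

*Proof of Theorem 1.* On the good event, $q_b=Q(K_{b-1})\le Q(K)$. So the first $B-1$ batches cost at most $16(B-1)L^3Q(K)$.

If the last batch is reached, then $(K_0,\dots,K_{B-1})$ is a chain, and Definition 1 gives $s_{B-1}Q(K_{B-1})\ge\mathcal T_B(Q)$. The last batch therefore costs at most $2T/s_{B-1}\le2TQ(K)/\mathcal T_B(Q)$. Adding $3$ for the complement of the good event completes the proof. ∎

### A.2 Proof of Theorem 2

**Lemma 2.** *The sequence $(\pi_b)$ is decreasing and satisfies $\frac13(\frac34)^{b-1}\le\pi_b\le(\frac34)^{b-1}$. For $b\ge3$ we have $\pi_b>2^{1-b}$. Moreover,*
$$\sum_{j=1}^b2^{j-1}\pi_j=2(2^b-1)\pi_{b+1}.\tag{4}$$

*Proof.* We have
$$\frac{\pi_{b+1}}{\pi_b}=\frac34\Big(1-\frac1{3(2^b-1)}\Big).$$
This ratio equals $1/2$ for $b=1$ and lies in $(1/2,3/4)$ for $b\ge2$. Since $\sum_{b\ge1}\frac1{3(2^b-1)}\le\frac23$, any product of the factors in parentheses is at least $1/3$. This proves the inequalities.

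Identity (4) is trivial for $b=0$. If it holds for $b-1$, then its left side for $b$ equals
$$\big(2(2^{b-1}-1)+2^{b-1}\big)\pi_b=2(3\cdot2^{b-2}-1)\pi_b=2(2^b-1)\pi_{b+1}.\qquad∎$$

*Proof of Theorem 2.* Since $s_{b-1}q_b=t_b$, Lemma 1 shows that the tests always fit in their batch.

Work on the good event, and put $q_B=t_B/s_{B-1}$. A batch $b<B$ costs at most
$$16L^3q_b+9L^3t_b\cdot\frac2{s_{b-1}}=34L^3q_b,$$
and the last batch costs at most $2q_B$. It remains to prove $q_b\le A\sqrt K$ for every batch that is reached.

We have $q_1=t_1=A$. For $b\ge1$, we have $s_b\ge f_b(K_b)\ge f_b(K)$, and $q_j\ge t_j/s_b$ for $2\le j\le b$. Raising (1) to the power $2^b$ gives
$$s_b^{2^b}\ \ge\ \prod_{j=1}^b(q_j/K)^{2^{j-1}}\ \ge\ K^{-(2^b-1)}\,s_b^{-(2^b-2)}\prod_{j=1}^bt_j^{2^{j-1}}.$$
By (4), the last product equals $A^{(2^b-1)(2-2\pi_{b+1})}$. Rearranging gives $s_b^2K\ge A^{2-2\pi_{b+1}}$. Hence
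$$q_{b+1}=A^{2-\pi_{b+1}}/s_b\le A\sqrt K.\qquad∎$$

## B Omitted proofs for Section 4

### B.1 Proof of Theorem 3

We set up the argument so that it also applies to Theorem 5(b). Fix a $B$-batch algorithm, $n\ge T^2$, budgets $q_1,\dots,q_B\ge1$ and a number $s\ge1$. Define $f_b$ by (1), and put
$$\delta=\frac1{8L},\qquad\Lambda=21e^{18}L^{3/2},\qquad\lambda=\frac{2\Lambda}{\delta^3},\qquad N_\star=(\lambda s)^2,\qquad\Delta=\frac{\delta}{\lambda s}.$$

**Random instances.** Each arm $i$ has latent variables $g_i$ and $V_i$, and all of these are independent. The offset $g_i$ equals $0$ with probability $3/4$, and it equals $2^{-l}$ with probability $1/(4L)$ for each $l=1,\dots,L$. The variable $V_i$ is uniform on $[0,1]$.

For $K\in[1,T]$, the *marked* arms are $M_K=\{i:V_i\le1/K\}$. Set $M_\infty=\emptyset$. For $K\in[1,T]\cup\{\infty\}$, let $\mathbb P_K$ be the joint law of the latent variables, the seed and the transcript when the algorithm runs on the Gaussian instance
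$$\mu_i=\begin{cases}1&\text{if }i\in M_K\text{ and }g_i=0,\\ 1-\Delta-g_i&\text{otherwise.}\end{cases}$$
If the algorithm takes $\mu_\star$ as an input, it is given the value $1$ under all these laws, including $\mathbb P_\infty$.

For $K\le T$, the number of arms with mean $1$ is binomial with expectation $3n/(4K)$. By the Chernoff bound, it falls below $n/(2K)$ with probability at most $e^{-n/(24K)}\le e^{-T/24}\le1/T$. Therefore, if $R\ge1$ bounds the regret on the $n$-armed Gaussian instances in $\mathcal C(K)$ with $\mu_\star=1$, then
$$\mathbb E_K\sum_tg_{I_t}\ \le\ \mathbb E_K\sum_t(1-\mu_{I_t})\ \le\ R+1\ \le\ 2R.\tag{5}$$

**Work.** Let $\mathcal F_b$ be generated by the seed and the transcript of the first $b$ batches. Let $N_{i,b}$ count the pulls of arm $i$ in these batches. For a set $M$ of arms, define $N_b(M)=\sum_{i\in M}N_{i,b}$ and the *work*
$$U_b(M)=\sum_{i\in M}\sum_{j=1}^b\frac{N_{i,j}-N_{i,j-1}}{\sqrt{1+N_{i,j-1}}}\ \mathbf 1\{1+N_{i,j-1}\le N_\star\}.$$
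Write $U_b$ for the work on all arms. It is non-decreasing in $b$ and at most $T$. It is also $\mathcal F_{b-1}$-measurable, because batch $b$ is chosen before its rewards are seen. Finally, define the events
$$E_b=\{U_j\le\Lambda q_j/\delta\text{ for all }1\le j\le b\},\qquad G_b(K)=\{1+N_b(M_K)\le N_\star\}.$$

The first lemma says that work must be paid for in regret.

**Lemma 3.** *Let $K\in[1,T]\cup\{\infty\}$ and $q\ge1$. If $\mathbb E_K\sum_tg_{I_t}\le2q$, then $\mathbb E_KU_B\le\Lambda q$.*

*Proof.* Fix a batch $b$ and an arm $i$. Let $N=N_{i,b-1}$, and let $Y$ be the sum of $X-1$ over the $N$ rewards $X$ observed from this arm. Both the prior and the likelihood factor over arms. So, given $\mathcal F_{b-1}$, the posterior law of $(g_i,V_i)$ is its prior reweighted by $\ell(1-\mu_i)$, where
$$\ell(h)=\exp(-4hY-2Nh^2).$$

Call the pair $(i,b)$ *typical* if $Y\le2\sqrt{NL}$. We may generate the noise of the $k$-th distinct arm pulled from row $k$ of a $T\times T$ table of independent $\mathcal N(0,1/4)$ variables. All means are at most $1$. A union bound over the partial row sums therefore shows that all pairs are typical, except with probability at most $T^2e^{-8L}\le1/T$. Hence atypical pairs contribute at most $1$ to $\mathbb E_KU_B$.

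Now suppose that $(i,b)$ is typical and $1+N\le N_\star$. Put $r=((1+N)L)^{-1/2}$. Then $\max\{\Delta,2^{-L}\}\le r\le1/2$. Choose $g\in\{2^{-1},\dots,2^{-L}\}$ with $r/2<g\le r$, and let $h=\Delta+g\le2r$. For all $h'\in[0,h]$,
$$\ln\frac{\ell(h')}{\ell(h)}=4(h-h')Y+2N(h^2-h'^2)\le16r\sqrt{NL}+8Nr^2\le18 .$$

The event $g_i=g$ has prior probability $1/(4L)$ and implies $1-\mu_i=h$. The event $g_i<g$ implies $1-\mu_i\in[0,h]$. Thus
$$\mathbb P_K(g_i<g\mid\mathcal F_{b-1})\le4e^{18}L\ \mathbb P_K(g_i=g\mid\mathcal F_{b-1}).$$
It follows that $\mathbb P_K(g_i\ge g\mid\mathcal F_{b-1})\ge1/(5e^{18}L)$, and so
$$\mathbb E_K[g_i\mid\mathcal F_{b-1}]\ge\frac1{10e^{18}L^{3/2}\sqrt{1+N}}.$$
Multiply by the $\mathcal F_{b-1}$-measurable count $N_{i,b}-N_{i,b-1}$, sum over such pairs, and take expectations. This gives $\mathbb E_KU_B\le20e^{18}L^{3/2}q+1\le\Lambda q$. ∎

The next lemma shows that recursion (1) limits every algorithm.

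**Lemma 4.** *Let $0\le b<B$ and $K\in[1,T]$. If $f_j(K)\le s$ for all $j\le b$, then $\mathbb P_\infty(E_b\setminus G_b(K))\le\delta$.*

*Proof.* Write $M=M_K$. Under $\mathbb P_\infty$ the marks are independent of $\mathcal F_B$, so $\mathbb E_\infty[U_j(M)\mid\mathcal F_B]=U_j/K$. By Markov's inequality, outside an event of probability at most $b\delta^2\le\delta$, we have $U_j(M)\le U_j/(\delta^2K)$ for all $j\le b$. On $E_b$ this implies
$$1+U_j(M)\le\lambda\max\{1,q_j/K\}\qquad(1\le j\le b).\tag{6}$$
It suffices to show that (6) implies $G_b(K)$.

Let $z_j=\sqrt{1+N_j(M)}$. We prove by induction on $j\le b$ that
$$z_j\le1+U_j(M)\qquad\text{and}\qquad z_j\le\lambda f_j(K).$$
Both hold for $j=0$. Suppose they hold for $j-1$. Then every $i\in M$ has $1+N_{i,j-1}\le z_{j-1}^2\le N_\star$. So each pull of $M$ in batch $j$ adds at least $1/z_{j-1}$ to the work on $M$. Hence
$$z_j^2\le z_{j-1}^2+z_{j-1}\big(U_j(M)-U_{j-1}(M)\big)\le z_{j-1}\big(1+U_j(M)\big).$$
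Since $z_{j-1}\le z_j$, the first inequality follows. By (6) and (1),
$$z_j^2\le\lambda^2f_{j-1}(K)\max\{1,q_j/K\}=\lambda^2f_j(K)^2,$$
which is the second. At $j=b$ we obtain $z_b^2\le(\lambda s)^2=N_\star$. ∎

**Lemma 5.** *Let $K\in[1,T]$. If an event $D\subseteq G_b(K)$ is determined by $\mathcal F_b$ and the latent variables, then $|\mathbb P_\infty(D)-\mathbb P_K(D)|\le\delta$.*

*Proof.* Reveal the latent variables and the seed, and then the rewards one at a time. Stop just before the number of pulls of $M_K$ would exceed $N_\star$, or at time $T$ if this never happens. This is a stopping time, because the next arm is determined by what has been revealed. On $G_b(K)$, the first $b$ batches are completed by this time. So $D$ is determined by the stopped process.

The two reward laws differ only on marked arms, and there by a Kullback–Leibler divergence of at most $2\Delta^2$ per pull. By the chain rule, the divergence between the stopped laws is at most $2\Delta^2N_\star=2\delta^2$. Pinsker's inequality gives the claim. ∎

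**Lemma 6.** *Let $K\in[1,T]$ and $R\ge q_B$. If (5) holds and $\mathbb P_\infty(E_B\cap G_{B-1}(K))\ge\frac12+\delta$, then $sR\ge cT/L^7$.*

*Proof.* The event $D=E_B\cap G_{B-1}(K)$ is determined by $\mathcal F_{B-1}$ and the latent variables. So $\mathbb P_K(D)\ge1/2$ by Lemma 5.

On $D$, every pull of a marked arm, including those in batch $B$, contributes at least $N_\star^{-1/2}$ to $U_B$. Thus $N_B(M_K)\le\lambda s\Lambda R/\delta$ on $D$. There are two cases.

- If $\lambda s\Lambda R/\delta\ge T/2$, then $sR\ge\delta T/(2\lambda\Lambda)$.
- Otherwise, on $D$ at least $T/2$ pulls go to arms with mean at most $1-\Delta$. Then (5) gives $2R\ge T\Delta/4$, that is, $sR\ge\delta T/(8\lambda)$.

Since $\lambda\Lambda/\delta=2\Lambda^2/\delta^4$ is a constant multiple of $L^7$, the claim holds in both cases. ∎

*Proof of Theorem 3.* Fix a chain, and use the construction with $q_b=Q(K_{b-1})$ and $s=\max_{b<B}f_b(K_b)$. Let $0\le b<B$.

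For $j\le b$ we have $f_j(K_b)\le f_j(K_j)\le s$. So Lemma 4 gives
$$\mathbb P_\infty(E_b\setminus G_b(K_b))\le\delta .$$

Inequality (5) holds with $K=K_b$ and $R=q_{b+1}$. Lemma 3 and Markov's inequality then give $\mathbb P_{K_b}(U_{b+1}>\Lambda q_{b+1}/\delta)\le\delta$. Since $U_{b+1}$ is $\mathcal F_b$-measurable, Lemma 5 yields
$$\mathbb P_\infty\big(G_b(K_b)\cap\{U_{b+1}>\Lambda q_{b+1}/\delta\}\big)\le2\delta .$$

Combining the last two displays,
$$\mathbb P_\infty\big(E_b\setminus(E_{b+1}\cap G_b(K_b))\big)\le3\delta .$$
The event $E_0$ is certain. Summing over $b$ and using $B\le L$, we obtain
$$\mathbb P_\infty\big(E_B\cap G_{B-1}(K_{B-1})\big)\ge1-3B\delta\ge\tfrac12+\delta .$$
Lemma 6 with $K=K_{B-1}$ and $R=q_B$ now gives $sQ(K_{B-1})\ge cT/L^7$. Taking the infimum over chains completes the proof. ∎

### B.2 Proof of Theorem 4

Let $Q(K)=T^{\theta(\log_TK)}$. At the chain $K_b=T^{\alpha_b}$, the quantity minimized in Definition 1 equals $T^v$, where $v$ is the left side of (2). If (2) always holds, then $\mathcal T_B(Q)\ge T$, and `Ladder` achieves $\theta$ by Theorem 1.

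Conversely, suppose an algorithm achieves $\theta$. Fix $(\alpha_b)$ and $\epsilon>0$, and let $Q(K)=\max\{1,\sup_{\mathcal C(K)}R_T\}$. For large $T$ we have $Q(T^{\alpha_b})\le T^{\theta(\alpha_b)+\epsilon}$ for each of the finitely many $b$. The exponents in (1) sum to less than $1$, so $\mathcal T_B(Q)\le T^{v+2\epsilon}$. Theorem 3 forces $v+2\epsilon\ge1$. Letting $\epsilon\to0$ gives (2). ∎

### B.3 Proof of Corollary 1

We may assume $A\le T$. Let $Q(K)=A\sqrt K$, and take
$$K_0=1,\qquad K_b=A^{1-2\pi_{b+1}}\quad(1\le b<B).$$
This is a chain, because $\pi_2=1/2$ and $(\pi_b)$ decreases. Its budgets are $q_1=A$ and $q_j=A^{3/2-\pi_j}$ for $j\ge2$.

Since $K_b\le A\le q_j$, every maximum in (1) equals $q_j/K_b$. So for $b\ge1$ we have $f_b(K_b)^{2^b}=A^{e_b}$, where
$$e_b=\frac12+\sum_{j=1}^b2^{j-1}\Big(\frac32-\pi_j\Big)-(2^b-1)(1-2\pi_{b+1})=2^{b-1}.$$
The leading $\frac12$ corrects the term $j=1$, and the last equality uses (4). Thus $f_b(K_b)=\sqrt A$ for all $b\ge1$, and
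$$\mathcal T_B(Q)\le\sqrt A\,q_B=A^{2-\pi_B}.$$
Theorem 3 gives $A\ge(cT/L^7)^{\beta_B}\ge cL^{-7}T^{\beta_B}$.

For the second claim, take $\alpha_b=\beta(1-2\pi_{b+1})$ for $b\ge1$. The same computation with $A=T^\beta$ bounds the left side of (2) by $\beta(2-\pi_B)$. So $\beta\ge\beta_B$ is necessary. It is sufficient by Theorem 2. ∎

### B.4 Proof of Proposition 1

**Data-dependent lengths.** Let $\theta(\alpha)=\min\{\frac47+\frac34\alpha,\frac{48}{49}\}$ for $\alpha\le\frac{13}{14}$, and let $\theta(\alpha)=1$ otherwise. Condition (2) reads $\theta(\alpha_2)+\max\{v_1,v_2\}\ge1$, where
$$v_1=\tfrac12\big(\tfrac47-\alpha_1\big)_+,\qquad v_2=\tfrac14\big(\tfrac47-\alpha_2\big)_++\tfrac12\big(\theta(\alpha_1)-\alpha_2\big)_+ .$$
We check it in three cases.

- If $\theta(\alpha_2)=1$, it is trivial.
- If $\theta(\alpha_2)=\frac47+\frac34\alpha_2$, it follows from $v_2\ge\frac34(\frac47-\alpha_2)$.
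- Otherwise $\theta(\alpha_2)=\frac{48}{49}$ and $\alpha_2\le\frac{91}{98}$. If $\alpha_1\le\frac{26}{49}$, then $v_1\ge\frac1{49}$. If not, then $\theta(\alpha_1)\ge\frac{95}{98}$, so $v_2\ge\frac1{49}$.

By Theorem 4, $\theta$ is achievable.

**Static grids.** Suppose a static-grid algorithm achieves a rate function with $\theta(0)=4/7$. Fix $\alpha>6/7$, $n=T^2$ and $\mu_\star=1$. Let $t$ be the total length of the first two batches. For large $T$, these batches form a two-batch algorithm with horizon $t$ and regret at most $T^{4/7+\epsilon}$ on the corresponding instances in $\mathcal C(1)$.

If $t\ge128$, apply Theorem 3 at horizon $t$ with the chain $(1,1)$. It gives $t\le c^{-1}L^7(T^{4/7+\epsilon})^{3/2}$. Taking $\epsilon$ small, we conclude that $t=o(T^\alpha)$ in all cases.

Now let a uniformly random set of $\lceil nT^{-\alpha}\rceil$ arms have constant reward $1$, and let all other arms have constant reward $0$. Consider the list of $T$ pulls that the algorithm would make if it observed only zeros. This list is independent of the random set, so each entry is a best arm with probability at most $2T^{-\alpha}$. The actual run follows the list unless one of its first $t$ entries is a best arm. The expected total reward is therefore at most $T\cdot2tT^{-\alpha}+2T^{1-\alpha}=o(T)$. Hence $\theta(\alpha)=1$. ∎

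## C Omitted proofs for Sections 5 and 6

### C.1 Proof of Theorem 5

**(a)** The bound is trivial if $K>A$, so let $K\le A$. Work on the good event of Appendix A. A best copy of rank at most $K$ is never deleted, and in batch $b$ it is tested at precision at least $\phi_b(K)$. The largest lower endpoint in batch $b$ is therefore at least $\mu_\star-2/\phi_b(K)$. It follows that a copy of rank $x\le A$ that is live after batch $b$ has gap at most
$$\frac2{\phi_b(x)}+\frac2{\phi_b(K)} .$$
This bound also holds for $b=0$.

Put $\rho=\phi_{B-1}(1)/\phi_{B-1}(K)\ge1$. By the choice of $x_0$ we have $\phi_{B-1}(1)=T/A$, so
$$A\rho=\frac T{\phi_{B-1}(K)}=\max\{A,\ T(K/A)^\gamma\}.$$
For $1\le x\le A$ and $1\le b<B$,
$$\phi_b(x)^2\le\phi_{b-1}(x)\frac Ax,\qquad\frac{\phi_{b-1}(x)}{\phi_{b-1}(K)}\le\max\{1,K/x_0\}^{1-2^{1-b}}\le\rho .$$
So batch $b$ costs at most $\sum_{x\le A}8L^2(A/x)(2+2\rho)\le32L^3A\rho$.

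The copy played in the last batch has mean at least its lower endpoint. That batch therefore costs at most $2T/\phi_{B-1}(K)=2A\rho$. Summing over batches and adding $3$ proves (a).

**(b)** Use the construction of Appendix B.1 with $q_1=\dots=q_B=A$ and $s=\max\{1,A/K\}^\gamma$. For $j<B$ we have $f_j(K)=\max\{1,A/K\}^{1-2^{-j}}\le s$.

Under $\mathbb P_\infty$, with probability at least $1-1/T$, at least half of the offsets are zero. In that case the instance lies in $\mathcal C(1)$ and its gaps are the $g_i$. The algorithm has no side information, so its guarantee applies to this instance. Hence $\mathbb E_\infty\sum_tg_{I_t}\le A+1\le2A$.

Lemma 3 and Markov's inequality give $\mathbb P_\infty(E_B)\ge1-\delta$. Lemma 4 then gives $\mathbb P_\infty(E_B\cap G_{B-1}(K))\ge1-2\delta$. By Lemma 6, $sR\ge cT/L^7$, which is (b).

**(c)** By (a) with $A=T^\beta$, each $\theta_{\beta,B}$ is achievable.

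Let $\theta$ be any achievable rate function, and put $\beta=\theta(0)$. Apply (b) with $A=T^{\beta+\epsilon}$, $R=T^{\theta(\alpha)+\epsilon}$ and $K=T^\alpha$. Letting $T\to\infty$ and then $\epsilon\to0$ gives
$$\theta(\alpha)+\gamma(\theta(0)-\alpha)_+\ge1\qquad\text{for all }\alpha\in[0,1].\tag{7}$$
At $\alpha=0$ this says $\beta\ge1/(1+\gamma)$. Since $\theta$ is non-decreasing, (7) also gives $\theta\ge\theta_{\beta,B}$. In particular, (7) is both necessary and sufficient for achievability.

The function $\theta_{1,B}\equiv1$ lies above all other members of the family. For $\frac1{1+\gamma}\le\beta<\beta'<1$, we have $\theta_{\beta,B}(0)<\theta_{\beta',B}(0)$ and $\theta_{\beta',B}(\beta)<1=\theta_{\beta,B}(\beta)$. So the remaining members are pairwise incomparable, which proves (c). ∎

### C.2 Proof of Corollary 2

**(a)** Given $K$, run `BlindLadder` with $A=(TK^\gamma)^{1/(1+\gamma)}$. By Theorem 5(a), its regret on $\mathcal C(K)$ is at most $32BL^3A$.

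Conversely, suppose an algorithm that knows $K$ and $\mu_\star$ has regret at most $R\in[1,T]$ on $\mathcal C(K)$. Apply Theorem 3 with $Q=R$ on $[1,K]$ and $Q=T$ elsewhere. The chain $(1,K,\dots,K)$ gives $R\max\{1,R/K\}^\gamma\ge cT/L^7$. Since $K\le T$, this implies $R\ge cL^{-7}A$. Setting $K=T^\alpha$ proves (a).

**(b)** For $B=2$ we have $\gamma=1/2$, and conditions (2) and (7) coincide.

**(c)** The function $\theta_2^\star$ violates (2) at $\alpha_1=2/3$. For $B\ge3$, Lemma 2 gives $\frac1{1+\gamma}=\frac1{2-2^{1-B}}<\beta_B$. Since $\theta_B^\star(\alpha)\le\min\{1,\frac1{1+\gamma}+\frac\alpha2\}$, Corollary 1 shows that $\theta_B^\star$ is not achievable.

**(d)** Consider the best coefficient of $\sqrt K$ in a regret bound that holds for all $K\in[1,T]$. It lies between $cL^{-7}T^{1/(2-u)}$ and $34BL^3T^{1/(2-u)}$, where:

- $u=\pi_B$ given only $\mu_\star$, by Theorem 2 and Corollary 1;
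- $u=2^{1-B}$ given the hardness level, by the proof of (a), using $K=1$ for the lower bound.

For $u\in(0,1]$ we have $\frac u4\le\frac1{2-u}-\frac12\le\frac u2$. So regret $L^p\sqrt{KT}$ requires $T^{u/4}\le L^{p+7}/c$. For large $T$, it is attained by the least $B$ with $T^{u/2}\le L$, because this $B$ is $O(\log L)$.

Both thresholds have the form $u=\Theta_p(\log\log T/\log T)$. Solving for $B$, and using $\pi_B=\Theta((3/4)^B)$ from Lemma 2, gives the two formulas. ∎
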